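# A SHORT PROOF OF RUPPERT'S ALMOST SURE REPRESENTATION OF THE ROBBINS-MONRO AND KIEFER-WOLFOWITZ PROCESSES

Claude

*Autonomous unpublished manuscript*

Ruppert (1982) proved that a stochastic approximation process with gains $1/n$ is almost surely a bias term plus a weighted average of its disturbances, up to a polynomially smaller error. He assumes convergence to a sufficiently stable root, polynomial error bounds for the linearization and the bias, and convergence of certain weighted series of the disturbances. We give a short proof under the same assumptions. One deterministic lemma, proved by a substitution and a one-step inequality, is applied first to the process and then to the error of the representation.

*Key words and phrases.* Stochastic approximation, Robbins-Monro process, Kiefer-Wolfowitz process, dependent noise, almost sure representation.

## 1. Introduction.

Consider the recursion in $R^k$

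$$X_{n+1}=X_n-n^{-1}\bigl(f(X_n)+n^{-2\tau}\beta_n+n^{\tau}e_n\bigr),\qquad n=1,2,\cdots, \tag{1.1}$$

whose purpose is to find a zero of $f$, placed here at the origin. The choice $\tau=0$, $\beta_n=0$ gives the procedure of Robbins and Monro (RM) (1951). In the procedure of Kiefer and Wolfowitz (KW) (1952), $f$ is a gradient, estimated by difference quotients with span of order $n^{-\tau}$. The terms $n^{-2\tau}\beta_n$ and $n^\tau e_n$ are then the bias and the noise of this estimate.

Kersting (1977) showed that the paths of the one-dimensional RM process are close to weighted sums of independent variables. Ruppert (1982, Theorem 3.1) obtained a representation of this kind for (1.1), in any dimension and with dependent noise. His proof has two stages. The first gives a preliminary rate of convergence by cutting time into blocks that depend on the path and appealing to a lemma of Derman and Sacks (1959). The second splits the derivative of $f$ at $0$ into canonical blocks, solves the linearized recursion, and estimates the resulting sums by Kronecker's lemma and comparison with integrals. Representations for adaptive and averaged procedures were given by Schwabe (1986) and by Schwabe and Walk (1996).

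Later work offers other routes to rates along a sample path; see Chong, Wang and Kulkarni (1999) and Chen (2002, Chapter 3). The most economical argument we know for a result of Ruppert's type is that of Zhang (2016, Sections 2 and 3), who treats martingale noise with a remainder. He solves the recursion in terms of products of random matrices, bounds those products in a separate proposition, sums by parts, and estimates the sums that result. Karandikar and Rao (2024) also use products and partial summation in their deterministic convergence theorem.

In the proof below the recursion is never solved. Two observations make this possible. First, all the exponents have room to spare, so it is enough to show that a rescaled iterate is *bounded*. Once the partial sums of the rescaled noise are added to that iterate, boundedness follows from an inequality of the form $|y_{n+1}|\le\max(|y_n|,K)$. Second, the error in Ruppert's formula obeys a recursion of the same form as $X_n$, with a smaller input. The lemma that gives the preliminary rate therefore also disposes of the nonlinearity, the bias and any negligible noise, all at once. No blocking, bounds on matrix products, Kronecker's lemma or estimates of Riemann sums are needed.

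The separate devices have precedents. The two-stage plan is that of Kersting and Ruppert, and the rescaling and the adapted norm occur in Ruppert's proof. The statement of our Lemma 3.1 is implicit there, and versions of it appear in Chen (2002). Absorbing noise into the state is the idea of the perturbed state method (Kushner and Yin, 2003). It has been used for moment bounds by Bravo and Cominetti (2024) and by Chandak, Yadav, Özgür and Bambos (2026). Zhang (2016, proof of Theorem 3.1) writes a recursion for the difference between the process and its Gaussian approximation. Our contribution is the reduction of the whole theorem to the one-step inequality.

Section 2 lists the assumptions, and Section 3 contains the complete proof. Section 4, which is not needed for the main theorem, shows that in one dimension the same lemma transfers a Brownian approximation from the noise to the process.

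## 2. Notation and assumptions.

We write $\|x\|$ for the Euclidean norm, and $\lambda_{\min}(M)$ for the smallest real part of an eigenvalue of the square matrix $M$. Set $\delta(x,y)=1$ if $x=y$ and $\delta(x,y)=0$ otherwise. For $t>0$ put $t^M=\exp((\log t)M)$. Then $(st)^M=s^Mt^M$, $t^{M+aI}=t^at^M$ for real $a$, and

$$(1-n^{-1})^M=I-n^{-1}M+O(n^{-2}). \tag{2.1}$$

The only other fact about matrices that we use is the stability of linear differential equations (Hirsch and Smale, 1974, Chapter 7):

$$t^M \text{ is bounded on } 0<t\le1 \quad\text{if } \lambda_{\min}(M)>0. \tag{2.2}$$

Statements about random variables are understood almost surely. Constants implied by $O$ may depend on the sample point, but exponents do not. The assumptions are Ruppert's, with his numbering.

**A1.** The random vectors $X_n,\beta_n,e_n$ in $R^k$ satisfy (1.1), with $0\le\tau\le\frac14$.

**A2.** $\beta_n\to\beta$, a fixed vector.

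**A3.** There are a matrix $D$ and an $\eta>0$ such that $f(x)=Dx+O(\|x\|^{1+\eta})$ in a neighborhood of $0$. Moreover $\lambda:=\lambda_{\min}(D)>\gamma$, where

$$\gamma=\begin{cases}\min(2\tau,\tfrac12-\tau)&\text{if }P(\beta_n\ne0\text{ infinitely often})>0,\\ \tfrac12-\tau&\text{otherwise.}\end{cases}$$

**A4.** The series $\sum n^{-M}e_n$ converges whenever $\lambda_{\min}(M)>\frac12$.

**A5.** $X_n\to0$.

**A6.** $\beta_n=\beta+O(n^{-\rho})$ for some $\rho>0$.

REMARKS. We use A4 only with $M=sI$, $s>\frac12$. Always $0\le\gamma\le\frac12-\tau$. If $\gamma>2\tau$, then $\beta_n=0$ for all large $n$. Hence $n^{-2\tau}\beta_n=O(n^{-\gamma})$ in every case.

## 3. General results.

For $n\ge2$ let $P_n=(1-n^{-1})^D$. The following lemma is deterministic.

**LEMMA 3.1.** *Let $p<\lambda_{\min}(D)$. Suppose that vectors $x_n$ and $u_n$, $n\ge2$, satisfy*

$$x_{n+1}=P_nx_n-n^{-1}\bigl(u_n+o(\|x_n\|)\bigr), \tag{3.1}$$

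*and that $\sum n^{p-1}u_n$ converges. Then $x_n=O(n^{-p})$.*

PROOF. Put $A=D-pI$ and $Q_n=(1-n^{-1})^A$, and take $c$ with $0<2c<\min(1,\lambda_{\min}(A))$. By (2.2),

$$|x|=\sup_{0<t\le1}t^{-2c}\|t^Ax\|$$

is finite. It is a norm on $R^k$, hence equivalent to $\|\cdot\|$, and its definition gives

$$|Q_nx|\le(1-n^{-1})^{2c}|x|\le(1-2c/n)|x|.$$

Now set

$$s_n=\sum_{j=2}^{n-1}j^{p-1}u_j,\qquad y_n=(n-1)^px_n+s_n.$$

Multiply (3.1) by $n^p$ and use $n^pP_n=(n-1)^pQ_n$. The term in $u_n$ cancels, leaving

$$y_{n+1}=Q_ny_n+(I-Q_n)s_n+n^{-1}o(|y_n-s_n|).$$

Here $s_n$ is bounded, $I-Q_n=O(n^{-1})$, and the last term eventually has norm at most $(c/n)(|y_n|+|s_n|)$. So for some constant $K$ and all large $n$,

$$|y_{n+1}|\le(1-c/n)|y_n|+(c/n)K\le\max(|y_n|,K).$$

Thus $y_n$ is bounded, and so is $(n-1)^px_n=y_n-s_n$. □

**THEOREM 3.1** (Ruppert). *Under A1 to A6 there is a nonrandom $\varepsilon>0$ for which*

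$$n^\gamma X_{n+1}=-b-\chi\,n^{-1/2}\sum_{j=1}^n(j/n)^{D+(\tau-1)I}e_j+O(n^{-\varepsilon}), \tag{3.2}$$

*where $b=(D-\gamma I)^{-1}\beta\,\delta(\gamma,2\tau)$ and $\chi=\delta(\gamma,\frac12-\tau)$.*

PROOF. By A1, A3, A5 and (2.1),

$$X_{n+1}=P_nX_n-n^{-1}\bigl(n^{-2\tau}\beta_n+n^\tau e_n+r_n\bigr), \tag{3.3}$$

where $r_n=O(\|X_n\|^{1+\eta}+n^{-1}\|X_n\|)=o(\|X_n\|)$. For $p<\gamma$, the series $\sum n^{p-1}(n^{-2\tau}\beta_n+n^\tau e_n)$ converges by A4 and the Remarks. Lemma 3.1 gives $X_n=O(n^{-p})$, and hence

$$r_n=O\bigl(n^{-p(1+\eta)}+n^{-1-p}\bigr)\qquad\text{for each }p<\gamma. \tag{3.4}$$

Suppose first that $\gamma>0$. Take any $\varepsilon>0$ that is smaller than every positive number in the list

$$\lambda-\gamma,\qquad\eta\gamma,\qquad1,\qquad\rho,\qquad2\tau-\gamma,\qquad\tfrac12-\tau-\gamma. \tag{3.5}$$

Define

$$W_{n+1}=X_{n+1}+n^{-\gamma}b+\chi S_{n+1},\qquad S_{n+1}=\sum_{j=1}^n(j/n)^Dj^{\tau-1}e_j.$$

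Since $\gamma+\tau-1=-\frac12$ when $\chi=1$, assertion (3.2) says that $W_n=O(n^{-\gamma-\varepsilon})$. We have $S_{n+1}=P_nS_n+n^{\tau-1}e_n$ exactly, and by (2.1),

$$n^{-\gamma}b-P_n(n-1)^{-\gamma}b=n^{-\gamma}\bigl[I-(1-n^{-1})^{D-\gamma I}\bigr]b=n^{-1-2\tau}\beta\,\delta(\gamma,2\tau)+O(n^{-2-\gamma}).$$

Combining these with (3.3) gives $W_{n+1}=P_nW_n-n^{-1}u_n$, where

$$u_n=\bigl[r_n+O(n^{-1-\gamma})\bigr]+n^{-2\tau}\bigl[\beta_n-\beta\,\delta(\gamma,2\tau)\bigr]+(1-\chi)n^\tau e_n.$$

Each of the three terms, multiplied by $n^{\gamma+\varepsilon-1}$, gives a convergent series.

(i) For the first, use (3.4) with $p$ close to $\gamma$, and $\varepsilon<\min(\eta\gamma,1)$.

(ii) If $\gamma=2\tau$, the second is $O(n^{-\gamma-\rho})$ by A6, and $\varepsilon<\rho$. If $\gamma<2\tau$, it is $O(n^{-2\tau})$, and $\gamma+\varepsilon<2\tau$. If $\gamma>2\tau$, it is eventually $0$.

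(iii) The third is present only if $\gamma<\frac12-\tau$. Then $\gamma+\varepsilon-1+\tau<-\frac12$, and A4 applies.

As $\gamma+\varepsilon<\lambda$, Lemma 3.1 yields $W_n=O(n^{-\gamma-\varepsilon})$.

Finally, suppose that $\gamma=0$, so that $\tau=0$ and $\chi=0$. The series

$$\sum n^{-1}\bigl(f(X_n)+\beta_n\bigr)=\sum(X_n-X_{n+1})-\sum n^{-1}e_n$$

converges by A4 and A5, while $f(X_n)+\beta_n\to\beta$. This forces $\beta=0$, so $b=0$ and $\beta_n=O(n^{-\rho})$. Lemma 3.1 now applies to (3.3) with $p=\varepsilon$, for any positive $\varepsilon<\min(\lambda,\rho,\frac12)$. Its conclusion, $X_n=O(n^{-\varepsilon})$, is (3.2). □

REMARK. The proof gives an explicit range for $\varepsilon$. For the RM process ($\tau=0$, $\beta_n=0$), any positive $\varepsilon<\min(\lambda-\frac12,\eta/2,1)$ will do. For the KW process with $\tau=\frac16$, any positive $\varepsilon<\min(\lambda-\frac13,\eta/3,\rho,1)$ will do.

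## 4. The RM and KW processes in one dimension.

Let $k=1$ and $\gamma=\frac12-\tau$. This covers the RM process and the KW process with $\tau=\frac16$. To pass from (3.2) to Brownian motion, Ruppert uses a further lemma on weighted sums and an estimate of Brownian increments. At integer times Lemma 3.1 serves instead. We replace A4 by the following assumption, for which Philipp and Stout (1975) give sufficient conditions, after an enlargement of the probability space.

**A7.** There are a standard Brownian motion $B$ and constants $\sigma>0$ and $0<\kappa<\frac12$ with $\sum_{j\le n}e_j=\sigma B(n)+O(n^{1/2-\kappa})$.

**THEOREM 4.1.** *Let $k=1$ and $\gamma=\frac12-\tau$, and assume A1 to A3 and A5 to A7. Put $\alpha=D-\gamma$, and let $b$ be as in Theorem 3.1. For some standard Brownian motion $Z$ and some $\varepsilon>0$,*

$$n^\gamma X_{n+1}=-b+\sigma(2\alpha)^{-1/2}n^{-\alpha}Z(n^{2\alpha})+O(n^{-\varepsilon}).$$

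PROOF. By A3, $\alpha>0$. Let

$$h_j=\sigma\bigl(B(j)-B(j-1)\bigr),\qquad g_j=\sigma\int_{j-1}^j(t/j)^{\alpha-1/2}\,dB(t).$$

By A7 and partial summation, $\sum j^{-s}(e_j-h_j)$ converges for $s>\frac12-\kappa$. A series of independent centered variables with summable variances converges almost surely. Applied to $j^{-s}h_j$ with $s>\frac12$, this establishes A4. Applied to $j^{-s}(h_j-g_j)$, where $\operatorname{Var}(h_j-g_j)=O(j^{-2})$, it shows that $\sum j^{-s}(e_j-g_j)$ converges for $s>\frac12-\kappa$.

The sequence $x_{n+1}=\sum_{j\le n}(j/n)^Dj^{\tau-1}(g_j-e_j)$ satisfies (3.1) with $u_n=n^\tau(e_n-g_n)$. By Lemma 3.1 it is $O(n^{-\gamma-\varepsilon})$ for $0<\varepsilon<\min(\alpha,\kappa)$. So (3.2) remains true, for small $\varepsilon$, with $g_j$ in place of $e_j$. Since $D+\tau-1=\alpha-\frac12$,

$$n^{-1/2}\sum_{j=1}^n(j/n)^{D+\tau-1}g_j=\sigma n^{-\alpha}\int_0^nt^{\alpha-1/2}\,dB(t).$$

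It remains to define $Z$ by $Z(v^{2\alpha})=-(2\alpha)^{1/2}\int_0^vt^{\alpha-1/2}\,dB(t)$. This is a continuous centered Gaussian process with independent increments and $\operatorname{Var}Z(t)=t$, that is, a standard Brownian motion. □

REMARK. This is the integer-time form of the approximations in Ruppert's Theorems 4.1 and 4.2. There A5 and A6 are deduced from conditions on the regression function, whereas here they are assumed.

## REFERENCES

BRAVO, M. and COMINETTI, R. (2024). Stochastic fixed-point iterations for nonexpansive maps: convergence and error bounds. *SIAM J. Control Optim.* **62** 191–219.

CHANDAK, S., YADAV, A. K., ÖZGÜR, A. and BAMBOS, N. (2026). Heavy-tailed and long-range dependent noise in stochastic approximation: a finite-time analysis. arXiv:2603.19648.

CHEN, H.-F. (2002). *Stochastic Approximation and Its Applications.* Kluwer, Dordrecht.

CHONG, E. K. P., WANG, I.-J. and KULKARNI, S. R. (1999). Noise conditions for prespecified convergence rates of stochastic approximation algorithms. *IEEE Trans. Inform. Theory* **45** 810–814.

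DERMAN, C. and SACKS, J. (1959). On Dvoretzky's stochastic approximation theorem. *Ann. Math. Statist.* **30** 601–605.

HIRSCH, M. and SMALE, S. (1974). *Differential Equations, Dynamical Systems, and Linear Algebra.* Academic, New York.

KARANDIKAR, R. L. and RAO, B. V. (2024). Stochastic approximation in infinite dimensions. arXiv:2402.17258.

KERSTING, G. (1977). Almost sure approximation of the Robbins-Monro process by sums of independent random variables. *Ann. Probability* **5** 954–965.

KIEFER, J. and WOLFOWITZ, J. (1952). Stochastic estimation of the maximum of a regression function. *Ann. Math. Statist.* **23** 462–466.

KUSHNER, H. J. and YIN, G. G. (2003). *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer, New York.

PHILIPP, W. and STOUT, W. (1975). Almost sure invariance principles for partial sums of weakly dependent random variables. *Mem. Amer. Math. Soc.* No. 161.

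ROBBINS, H. and MONRO, S. (1951). A stochastic approximation method. *Ann. Math. Statist.* **22** 400–407.

RUPPERT, D. (1982). Almost sure approximations to the Robbins-Monro and Kiefer-Wolfowitz processes with dependent noise. *Ann. Probability* **10** 178–187.

SCHWABE, R. (1986). Strong representation of an adaptive stochastic approximation procedure. *Stochastic Process. Appl.* **23** 115–130.

SCHWABE, R. and WALK, H. (1996). On a stochastic approximation procedure based on averaging. *Metrika* **44** 165–180.

ZHANG, L.-X. (2016). Central limit theorems of a recursive stochastic algorithm with applications to adaptive designs. *Ann. Appl. Probab.* **26** 3630–3658. arXiv:1602.05708.
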